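# Rank criteria for Sylvester-type matrix equations with arbitrary coupling: the Dynkin classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** He proved that the quaternion system $A_iX_iB_i+C_iX_{i+1}D_i=E_i$, $i=1,\dots,k$, is consistent exactly when $2k(k+1)$ rank equalities hold. We find all coupling patterns that have a criterion of this kind. For a connected two-sided system with unrestricted quaternion coefficients, finitely many size-independent conditions on ranks and Moore–Penrose inverses decide consistency if and only if the graph joining the equations to their unknowns is a Dynkin diagram. In that case we give rank equalities indexed by positive roots. They form a criterion over every division ring, they are logically independent, and a version with inner inverses works over every von Neumann regular ring. For every other graph, a criterion by ranks of matrices that are affine in the $N\times N$ coefficients needs a matrix with $\Omega(N^2)$ rows. We also show that an infinite family of our equalities, of bounded block size, guarantees approximate solvability in rank exactly for Dynkin and extended Dynkin graphs. An application to $\eta$-Hermitian solutions is included.

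## 1. Introduction

We study the general system of coupled two-sided Sylvester-type matrix equations

$$\sum_{a\ni i}A_aX_{j(a)}B_a=E_i,\qquad i\in\mathcal I. \tag{1.1}$$

Its pattern is a finite bipartite graph $\Gamma$, with a vertex $i\in\mathcal I$ for each equation and a vertex $j\in\mathcal J$ for each unknown $X_j$. Each term gives an edge $a$ joining its equation $i(a)$ to its unknown $j(a)$, and $a\ni v$ means that $v$ is an end of $a$. Multiple edges are allowed. Components can be solved separately, so we assume that $\Gamma$ is connected and has an edge. The path $\mathsf A_{2k+1}$ with unknowns at both ends gives

$$A_iX_iB_i+C_iX_{i+1}D_i=E_i,\qquad i=1,\dots,k. \tag{1.2}$$

Baksalary and Kala [2] solved (1.2) for $k=1$, and Wang [21] treated this case over regular rings. He, Agudelo, Wang and De Moor [13] found a rank criterion for $k=3$ and conjectured one for all $k$. He [12] proved the conjecture over the quaternions, and Wang and Xie [22] added one-sided terms to each equation. Rank criteria are also known for some small branched graphs, including $\mathsf D_4$ (Tian [19]; see [15] for added one-sided terms) and $\mathsf D_5$ (He, Wang and Zhang [14]). The Roth-type criteria of [5, 6] cover far more patterns, but they ask for the existence of nonsingular transforming matrices. We know of no earlier result that determines which patterns have a rank criterion.

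We prove that these patterns are exactly the Dynkin diagrams $\mathsf A_n,\mathsf D_n,\mathsf E_6,\mathsf E_7,\mathsf E_8$, and we give one formula for all of them. He's theorem is the case $\mathsf A_{2k+1}$ over the quaternions. The following variants of (1.2), all with unrestricted coefficients, show where the boundary lies.

- Add a term $FYG$, with a new unknown $Y$, to the first or the last equation. Then $4k^2+5k$ rank equalities decide consistency. If the term is added to any other equation, there is no finite rank criterion.
- Add an equation $FX_2G=H$. For $k=2$ and $k=3$ there are criteria with $33$ and $116$ equalities. For $k\ge4$ there is none.
- Impose $X_{k+1}=X_1$. There is no finite rank criterion for any $k$.

Likewise there is none for $\sum_{t=1}^4A_tX_tB_t=E$. We obtain the same classification for the quaternion system

$$\sum_{a\ni i}A_aX_{j(a)}A_a^{\eta*}=E_i\quad(i\in\mathcal I),\qquad X_j=X_j^{\eta*}\quad(j\in\mathcal J). \tag{1.3}$$

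Our tools come from quiver representations [3, 4, 9]. Reading a Sylvester equation as the splitting of an extension goes back at least to Gustafson [11]. The defects below are matrix versions of Auslander's defects of an exact sequence, and our independence examples correspond to almost split sequences [1].

Section 2 states the results, and Sections 3–5 prove them. Section 6 deals with (1.3).

We write $\mathbb H$ for the real quaternions. The symbols $r(A)$, $A^\top$, $A^*$ and $A^\dagger$ denote rank, transpose, conjugate transpose and Moore–Penrose inverse. Rings have an identity, and matrices act on right modules of columns. Over a von Neumann regular ring every matrix $A$ has an inner inverse $A^-$, with $AA^-A=A$. We put $R_A=I-AA^-$ and $L_A=I-A^-A$.

In (1.1), $X_j$ is $m_j\times n_j$ and $E_i$ is $m_i\times n_i$. Empty matrices are allowed. The system has *order* $N$ if all $m_v$ and $n_v$ equal $N$. Its *coefficients* are the matrices $A_a,B_a,E_i$, and its *residuals* are

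$$\Delta_i(X)=E_i-\sum_{a\ni i}A_aX_{j(a)}B_a .$$

## 2. The main results

The Tits form of $\Gamma$ is $q(x)=\sum_vx_v^2-\sum_ax_{i(a)}x_{j(a)}$. The graph is Dynkin when $q$ is positive definite. It is extended Dynkin when $q$ is positive semidefinite but not definite.

For a Dynkin graph, the *positive roots* are the nonnegative integer vectors $\alpha$ with $q(\alpha)=1$. Their coordinates are at most $6$. Let $\Phi$ be the set of positive roots other than the unit vectors at the vertices of $\mathcal J$.

A *representation* $M$ of dimension $d=(d_v)$ is a family of $d_{j(a)}\times d_{i(a)}$ matrices $M_a$. For example, $B=(B_a)$ is one. A *morphism* $F:M\to B$ is a family of $n_v\times d_v$ matrices with $B_aF_{i(a)}=F_{j(a)}M_a$ for all $a$.

**Definition 2.1.** Let $\Lambda$ be $\mathbb Z$ or a central subfield of the coefficient ring. A *test* is a representation $M$ over $\Lambda$ whose block rows $(M_a)_{a\ni j}$, $j\in\mathcal J$, are surjective. Its *size* is $\max_{i\in\mathcal I}d_i$.

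Given a test, choose for each $j$ a block column $(K_a)_{a\ni j}$ whose columns form a basis of the kernel of $(M_a)_{a\ni j}$. Put

$$\mathcal A_M=\Big(\sum M_a^\top\otimes A_a\Big)_{i,j},\qquad \mathcal B_M=\Big(\sum K_a^\top\otimes B_a\Big)_{j,i},\qquad \mathcal E_M=\operatorname{diag}(I_{d_i}\otimes E_i),$$

where the sums run over the edges joining $i$ and $j$. Over a division ring, the *defect* of the system at $M$ is

$$\delta_M=r\begin{pmatrix}\mathcal A_M&\mathcal E_M\\0&\mathcal B_M\end{pmatrix}-r(\mathcal A_M)-r(\mathcal B_M).$$

For a Dynkin graph and $\alpha\in\Phi$, Lemma 3.3 constructs an integer test $M^\alpha$ of dimension $\alpha$, depending only on $\Gamma$ and $\alpha$. We abbreviate the subscript $M^\alpha$ to $\alpha$. Explicit matrices for types $\mathsf A$ and $\mathsf D$ appear at the end of Section 3.

**Theorem 2.1.** *Let $\Gamma$ be a Dynkin graph.*

*(1) Over a division ring, the system (1.1) is consistent if and only if*

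$$r\begin{pmatrix}\mathcal A_\alpha&\mathcal E_\alpha\\0&\mathcal B_\alpha\end{pmatrix}=r(\mathcal A_\alpha)+r(\mathcal B_\alpha)\qquad\text{for all }\alpha\in\Phi. \tag{2.1}$$

*Over a von Neumann regular ring, it is consistent if and only if $R_{\mathcal A_\alpha}\mathcal E_\alpha L_{\mathcal B_\alpha}=0$ for all $\alpha\in\Phi$.*

*(2) Over a division ring, every $X$ satisfies $\delta_\alpha\le\sum_{i\in\mathcal I}\alpha_i\,r(\Delta_i(X))$ for all $\alpha\in\Phi$. Moreover, some $X$ satisfies*

$$r(\Delta_i(X))\le\sum_{\alpha\in\Phi}\alpha_i\delta_\alpha\qquad\text{for all }i\in\mathcal I .$$

*(3) Over any division ring, every family of nonnegative integers indexed by $\Phi$ occurs as $(\delta_\alpha)$ for some system. In particular, no equality in (2.1) follows from the others.*

For the converse we allow a wide class of conditions. For systems of order $N$, an *atom* is a coefficient or a matrix $cI_N$ with $c\in\mathbb H$ fixed. An *expression* is a formula, independent of $N$, built from atoms by sums, products, formation of block matrices, $*$ and $\dagger$.

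**Definition 2.2.** A *finite rank criterion* for $\Gamma$ is a finite list of expressions whose ranks determine, for each $N$, whether a quaternion system of order $N$ with graph $\Gamma$ is consistent.

This covers rank equalities. It also covers identities $W=W'$ involving nested Moore–Penrose inverses, since these say that $r(W-W')=0$.

**Theorem 2.2.** *(1) The graph $\Gamma$ has a finite rank criterion if and only if it is Dynkin.*

*(2) Suppose that $\Gamma$ is not Dynkin and $N\ge6$. Let $W_1,\dots,W_l$ be quaternion matrices that depend real-affinely on the coefficients of a system of order $N$, each with fewer than $\lfloor N/6\rfloor^2/24$ rows. Then there are two systems of order $N$ with real coefficients, one consistent and one inconsistent over $\mathbb H$, on which each $W_t$ has the same rank.*

The exponent $2$ is optimal. With the extra unknowns $Z_a=X_{j(a)}B_a$, the system becomes a real linear system $Cz=b$ with $O(N^2)$ rows, where $C$ and $b$ are affine in the coefficients.

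An approximate criterion survives for extended Dynkin graphs, which include the periodic system and the four-term equation. It uses infinitely many tests of bounded size.

**Theorem 2.3.** *The following are equivalent.*

*(a) $\Gamma$ is Dynkin or extended Dynkin.*

*(b) For each $\varepsilon>0$ there is an $s$ with the following property. If a quaternion system with graph $\Gamma$, of any order $N$, has $\delta_M=0$ for all real tests $M$ of size at most $s$, then some $X$ satisfies $r(\Delta_i(X))\le\varepsilon N$ for all $i$.*

## 3. Proof of Theorem 2.1

Identify a matrix with the stack of its columns. The three block matrices of a test then act by

$$\mathcal A_M(G_j)_j=\Big(\sum_{a\ni i}A_aG_{j(a)}M_a\Big)_i,\quad \mathcal B_M(F_i)_i=\Big(\sum_{a\ni j}B_aF_{i(a)}K_a\Big)_j,\quad \mathcal E_M(F_i)_i=(E_iF_i)_i,$$

where $G_j$ is $m_j\times d_j$ and $F_i$ is $n_i\times d_i$. For every morphism $F:M\to B$ and every $X$, we therefore have

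$$(\Delta_i(X)F_i)_i=\mathcal E_M(F_i)_i-\mathcal A_M(X_jF_j)_j. \tag{3.1}$$

**Lemma 3.1.** *Let $M$ be a test, and let $\theta_M:\ker\mathcal B_M\to\operatorname{coker}\mathcal A_M$ be the map induced by $\mathcal E_M$.*

*(1) A family $(F_i)_{i\in\mathcal I}$ lies in $\ker\mathcal B_M$ if and only if it extends to a morphism $M\to B$. The extension is unique.*

*(2) Over a regular ring, $\theta_M=0$ if and only if $R_{\mathcal A_M}\mathcal E_ML_{\mathcal B_M}=0$. Over a division ring, $\delta_M$ is the rank of $\theta_M$.*

*(3) Over a field, $\delta_M$ is the rank of the bilinear form $\sum_i\operatorname{tr}(H_iE_iF_i)$, where $F\in\ker\mathcal B_M$ and the $d_i\times m_i$ matrices $H_i$ satisfy*

$$\sum_{a\ni j}M_aH_{i(a)}A_a=0\qquad(j\in\mathcal J). \tag{3.2}$$

*Proof.* (1) The short exact sequence formed by $(K_a)_{a\ni j}$ and $(M_a)_{a\ni j}$ splits, so it stays exact over the coefficient ring. Hence the block row $(B_aF_{i(a)})_{a\ni j}$ annihilates $(K_a)_{a\ni j}$ exactly when it equals $F_j(M_a)_{a\ni j}$ for some $F_j$. Surjectivity gives uniqueness.

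(2) The first claim follows from $\operatorname{im}L_{\mathcal B_M}=\ker\mathcal B_M$ and $\ker R_{\mathcal A_M}=\operatorname{im}\mathcal A_M$. The second is a formula of Marsaglia and Styan [16]. Indeed, the kernel of the block matrix defining $\delta_M$ projects onto $\ker\theta_M$ with kernel $\ker\mathcal A_M$, and one counts dimensions.

(3) The functional $(Z_i)\mapsto\sum_i\operatorname{tr}(H_iZ_i)$ vanishes on $\operatorname{im}\mathcal A_M$ exactly when (3.2) holds. Now use (2). ∎

We next need representations by modules and homomorphisms, for both the orientation $\mathcal I\to\mathcal J$ and its opposite. Given such a representation $V$, replace the module at every source $v$ by the cokernel of the map from $V_v$ to the direct sum of its neighbours. The canonical maps into these cokernels give a representation $\gamma V$ of the opposite orientation.

The functor $\gamma$ is a product of the reflection functors of [3]. Being defined by cokernels, it commutes with direct sums, direct limits and tensor products. Let $\Lambda_v$ be the representation with $\Lambda$ at $v$ and zero elsewhere, oriented so that $v$ is a sink.

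**Lemma 3.2** ([3, 9]). *Let $\Gamma$ be Dynkin, let $\mathbb F$ be a field, and fix one of the two orientations. The nonzero representations $\gamma^t\mathbb F_v$, $t\ge0$, with this orientation list the finite-dimensional indecomposable representations without repetition. Their dimensions run once through the positive roots, and their endomorphisms are scalars. The dimension of $\gamma^t\mathbb F_v$ does not depend on $\mathbb F$.*

For a positive root $\alpha$, take $t$ and $v$ such that $\gamma^t\mathbb F_v$ has orientation $\mathcal I\to\mathcal J$ and dimension $\alpha$. Define $M^\alpha=\gamma^t\mathbb Z_v$.

**Lemma 3.3.** *Let $\Gamma$ be Dynkin. The groups $M^\alpha_w$ are free of rank $\alpha_w$. After a choice of bases, $M^\alpha$ is a test for each $\alpha\in\Phi$. Every representation $B=(B_a)$ over a regular ring $\mathcal R$ has a decomposition*

$$B\cong\bigoplus_\alpha M^\alpha\otimes_{\mathbb Z}P_\alpha,$$

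*where $\alpha$ runs over the positive roots and the $P_\alpha$ are finitely generated projective $\mathcal R$-modules.*

*Proof.* The representation $(\gamma^t\mathbb Z_v)\otimes\mathbb F=\gamma^t\mathbb F_v$ has the same dimension for all prime fields $\mathbb F$. So the finitely generated groups in $\gamma^t\mathbb Z_v$ are free of that rank. If $\alpha\in\Phi$, then $t\ge1$, and the block rows at $\mathcal J$ are surjective because they are maps onto cokernels.

By Lemma 3.2 there is an $h$, independent of $\mathbb F$, such that $\gamma^h$ kills all finite-dimensional representations over $\mathbb F$. If $V$ consists of finitely generated abelian groups, then $(\gamma^hV)\otimes\mathbb Z/p=0$ for every prime $p$, so $\gamma^hV=0$. By passing to direct limits, $\gamma^h$ kills every representation by abelian groups.

Now let $V$ consist of finitely generated projective $\mathcal R$-modules. A finitely generated submodule of a projective $\mathcal R$-module is a direct summand [10, Theorem 1.11]. Thus, for each sink $v$, the map to $V_v$ from the sum of its neighbours has a complemented image, and its kernel and cokernel are finitely generated projective.

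Replace each such $V_v$ by this kernel, with its projections to the neighbours. This gives a representation $\kappa V$ of the opposite orientation. Then $\gamma\kappa V$ is the subrepresentation of $V$ having the images at the sinks, so

$$V\cong\gamma\kappa V\oplus\bigoplus_{v\text{ a sink}}\mathbb Z_v\otimes P_v,$$

where $P_v$ is the cokernel at $v$. Apply this to $B,\kappa B,\dots,\kappa^{h-1}B$. It expresses $B$ as the direct sum of $\gamma^h\kappa^hB=0$ and representations $(\gamma^t\mathbb Z_v)\otimes P_{t,v}$, as required. ∎

**Proof of Theorem 2.1.**

**Step 1. Necessity and the first inequality.** By Lemma 3.1(1) and (3.1), the map $\theta_\alpha$ is also induced by $\operatorname{diag}(I_{\alpha_i}\otimes\Delta_i(X))$, for any $X$. So $\theta_\alpha=0$ if $X$ is a solution. Over a division ring we get $\delta_\alpha\le\sum_i\alpha_ir(\Delta_i(X))$.

**Step 2. Sufficiency and the second inequality.** Take an isomorphism $\varphi:\bigoplus_\alpha M^\alpha\otimes P_\alpha\to B$. For $x\in P_\alpha$, let $F_v(x)$ be the matrix with columns $\varphi_v(e_t\otimes x)$, where $e_1,\dots,e_{\alpha_v}$ is the basis of $M^\alpha_v$. Then $F(x)$ is a morphism $M^\alpha\to B$ that depends linearly on $x$.

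Put $(G_j(x))_j=\mathcal A_\alpha^-\mathcal E_\alpha(F_i(x))_i$ if $\alpha\in\Phi$, and $G_j(x)=0$ otherwise. Since $\varphi_j$ identifies $\mathcal R^{n_j}$ with $\bigoplus_\alpha P_\alpha^{\alpha_j}$, there is a unique matrix $X_j$ with

$$X_jF_j(x)=G_j(x)\qquad\text{for all }\alpha\text{ and all }x\in P_\alpha .$$

For $\alpha\in\Phi$ and $x\in P_\alpha$, identity (3.1) becomes

$$(\Delta_i(X)F_i(x))_i=R_{\mathcal A_\alpha}\mathcal E_\alpha(F_i(x))_i. \tag{3.3}$$

The columns of these matrices $F_i(x)$ generate $\mathcal R^{n_i}$, because the roots outside $\Phi$ vanish on $\mathcal I$. If all $\theta_\alpha$ vanish, then so does the right side of (3.3), and $X$ is a solution. With Lemma 3.1(2), this proves (1).

Over a division ring, the right side of (3.3) vanishes for $x$ in a subspace $P'_\alpha\subseteq P_\alpha$ of codimension at most $\delta_\alpha$. So $\Delta_i(X)$ vanishes on $\varphi_i(\bigoplus_\alpha M_i^\alpha\otimes P'_\alpha)$, which has codimension at most $\sum_\alpha\alpha_i\delta_\alpha$. This proves (2).

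**Step 3. Independence.** Ranks do not change under extension of scalars, so we work over the prime field. Fix $\alpha\in\Phi$, and let $K_a^\alpha$ be the kernel matrices of $M^\alpha$. Take $A_a=K_a^\alpha$ and $B_a=M_a^\alpha$. Choose $\alpha_i\times\alpha_i$ matrices $E_i$ with $\sum_i\operatorname{tr}E_i=1$, which is possible because some $\alpha_i$ is nonzero.

We compute $\delta_\beta$ for $\beta\in\Phi$ from Lemma 3.1(3). By Lemma 3.1(1), the families $F$ are the morphisms $M^\beta\to M^\alpha$, and the solutions $H$ of (3.2) are the morphisms $M^\alpha\to M^\beta$. The composite $FH$ is a scalar $c$, and

$$\sum_i\operatorname{tr}(H_iE_iF_i)=\sum_i\operatorname{tr}(E_iF_iH_i)=c .$$

If $c\ne0$, then $M^\alpha$ is a direct summand of $M^\beta$, so $\beta=\alpha$. For $\beta=\alpha$, both spaces of morphisms are lines and the form is nonzero. Hence $\delta_\alpha=1$ and all other $\delta_\beta$ vanish. Defects add under direct sums of systems, which proves (3). ∎

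We now write out some special cases. Over a division ring, $\delta_M$ depends only on the isomorphism class of $M$ over the prime field, since changes of bases multiply the block matrices by invertible matrices. So any indecomposable representation of dimension $\alpha$ over that field may serve as $M^\alpha$.

**Type $\mathsf A$.** The roots are the indicator vectors of intervals, and $M_a=1$ inside the interval. For (1.2), a root in $\Phi$ consists of the equations $m,\dots,n$, the unknowns between them, and any subset of $\{X_m,X_{n+1}\}$. Thus $|\Phi|=4\binom{k+1}{2}=2k(k+1)$. When both end unknowns are included,

$$\mathcal A_\alpha=\begin{pmatrix}A_m&C_m&&\\&\ddots&\ddots&\\&&A_n&C_n\end{pmatrix},\qquad \mathcal B_\alpha=\begin{pmatrix}D_m&-B_{m+1}&&\\&\ddots&\ddots&\\&&D_{n-1}&-B_n\end{pmatrix},$$

and $\mathcal E_\alpha=\operatorname{diag}(E_m,\dots,E_n)$. Omitting $X_m$ deletes the first block column of $\mathcal A_\alpha$ and adds the row $(B_m,0,\dots,0)$ to $\mathcal B_\alpha$. Omitting $X_{n+1}$ deletes the last block column and adds the row $(0,\dots,0,D_n)$. Up to signs and the order of the blocks, these are the equalities of [12].

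**Type $\mathsf D$.** The roots with coordinates $0$ and $1$ correspond to connected subgraphs, on which $M_a=1$. Every other root has exactly three edges joining a coordinate $1$ to a coordinate $2$. Put $(1,0)$ and $(0,1)$ on the two short arms and $(1,1)$ on the third edge, as rows or columns according to the orientation. Put identity matrices on the other edges of the support. The resulting three lines in a plane are distinct, so the representation is indecomposable.

For instance, the highest root for $\sum_{t=1}^3A_tX_tB_t=E$ gives

$$\mathcal A_\alpha=\begin{pmatrix}A_1&0&A_3\\0&A_2&A_3\end{pmatrix},\qquad\mathcal B_\alpha=\begin{pmatrix}0&B_1\\B_2&0\\B_3&-B_3\end{pmatrix},\qquad\mathcal E_\alpha=\begin{pmatrix}E&0\\0&E\end{pmatrix}.$$

The graphs $\mathsf D_n,\mathsf E_6,\mathsf E_7,\mathsf E_8$ have $n(n-1),36,63,120$ positive roots. Subtracting $|\mathcal J|$ gives the counts in the introduction, where the graphs are $\mathsf D_{2k+2}$, $\mathsf E_6$ and $\mathsf E_8$.

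One-sided terms with their own unknowns may be added freely. The next statement covers the systems of [15, 22].

**Corollary 3.4.** *Let $\Gamma$ be Dynkin. Over a division ring, the system*

$$P_iY_i+Z_iQ_i+\sum_{a\ni i}A_aX_{j(a)}B_a=E_i\qquad(i\in\mathcal I)$$

*in the unknowns $X_j,Y_i,Z_i$ is consistent if and only if (2.1) holds with $\mathcal A_\alpha$ replaced by $(\mathcal A_\alpha\ \ \mathcal P_\alpha)$ and $\mathcal B_\alpha$ by $\binom{\mathcal B_\alpha}{\mathcal Q_\alpha}$. Here $\mathcal P_\alpha=\operatorname{diag}(I_{\alpha_i}\otimes P_i)$ and $\mathcal Q_\alpha=\operatorname{diag}(I_{\alpha_i}\otimes Q_i)$.*

*Proof.* A matrix $T$ has the form $PY+ZQ$ exactly when $R_PTL_Q=0$. So the system reduces to (1.1) with coefficients $R_{P_{i(a)}}A_a$, $B_aL_{Q_{i(a)}}$ and $R_{P_i}E_iL_{Q_i}$. For that system, $\theta_\alpha=0$ means

$$\mathcal E_\alpha(\ker\mathcal B_\alpha\cap\ker\mathcal Q_\alpha)\subseteq\operatorname{im}\mathcal A_\alpha+\operatorname{im}\mathcal P_\alpha .$$

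As in Lemma 3.1(2), this is the stated rank equality. ∎

## 4. Proof of Theorem 2.2

We first remove products and Moore–Penrose inverses by the usual device of adding variables. A *pencil* is a block matrix, with a block pattern independent of $N$, whose blocks are signed sums of atoms and their conjugate transposes.

**Lemma 4.1.** *For every expression $W$ there are pencils $P,S$ such that $r(W)=r(P\ \ S)-r(S)$ on all systems of all orders.*

*Proof.* Call $W$ *presented* if there are pencils $P,Q,S$ such that, on every system,

$$y=Wx\iff Px+Qy+Sz=0\ \text{ for some }z .$$

Conditions of the form on the right are closed under conjunction and existential quantification. Hence sums, products and block matrices of presented expressions are presented. If $W$ and $W^*$ are presented, then so is $W^\dagger$, because

$$y=W^\dagger x\iff W^*Wy=W^*x\ \text{ and }\ y=W^*u\text{ for some }u .$$

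The same holds for $(W^\dagger)^*=(W^*)^\dagger$. Atoms and their conjugate transposes are presented. By induction on the formula, every expression and its conjugate transpose are presented.

Finally, $\ker W=\{x:Px\in\operatorname{im}S\}$, which gives the rank formula. ∎

We use the following standard facts [4]. A connected non-Dynkin graph has an extended Dynkin subgraph, not necessarily induced; the double edge counts as one. An extended Dynkin graph carries an integer vector $\nu$ with $1\le\nu_v\le6$ such that $2\nu_v$ is the sum of $\nu$ over the neighbours of $v$, counted with multiplicity. Over $\mathbb C$ it has indecomposable representations $M^0,M^1$ of dimension $\nu$ with no nonzero morphism $M^0\to M^1$. Any two nonisomorphic simple regular representations of dimension $\nu$ will do.

**Lemma 4.2.** *For an extended Dynkin graph there are real polynomial matrices $A_a(t)$ and $B_a(t)$, of degree at most $6$ and of sizes $\nu_{i(a)}\times\nu_{j(a)}$ and $\nu_{j(a)}\times\nu_{i(a)}$, such that*

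*(1) $\sum_{a\ni j}B_a(t)A_a(t)=0$ for every $j$;*

*(2) the map $(X_j)_j\mapsto\big(\sum_{a\ni i}A_a(0)X_{j(a)}B_a(1)\big)_i$ is bijective.*

*Proof.* Both $M^0$ and $M^1$ are tests, since a complement to the image at a vertex $j$ would split off. Being tests with no nonzero morphism $M^0\to M^1$ is a Zariski open condition on the pair. So we may choose a real pair with this property. Put $B_a(t)=(1-t)M_a^0+tM_a^1$.

For each $j$, the block row $(B_a(t))_{a\ni j}$ is $\nu_j\times2\nu_j$. After a permutation of columns it is $(C(t)\ \ D(t))$ with $C(0)$ invertible. Define the block column $(A_a(t))_{a\ni j}$, with its rows permuted in the same way, as

$$\begin{pmatrix}-\operatorname{adj}(C(t))\,D(t)\\ \det(C(t))\,I\end{pmatrix}.$$

Its degree is at most $\nu_j\le6$, and (1) holds. Also, the $A_a(0)$ are kernel matrices for $M^0$.

The map in (2) acts between spaces of equal dimension, because

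$$2\sum_i\nu_i^2=\sum_a\nu_{i(a)}\nu_{j(a)}=2\sum_j\nu_j^2 .$$

Suppose that the functional $(Z_i)\mapsto\sum_i\operatorname{tr}(Y_iZ_i)$ vanishes on its image. Then $\sum_{a\ni j}M_a^1Y_{i(a)}A_a(0)=0$ for every $j$. By Lemma 3.1(1), $Y$ extends to a morphism $M^0\to M^1$, so $Y=0$. Hence the map is bijective. ∎

**Proof of Theorem 2.2.** We begin with (2). A real system is consistent over $\mathbb H$ exactly when it is consistent over $\mathbb R$, as one sees by taking real parts. Put $n=\lfloor N/6\rfloor$.

**Step 1. A family of systems.** Apply Lemma 4.2 to an extended Dynkin subgraph of $\Gamma$. For $U,V\in\mathbb R^{n\times n}$, let $A_a(U)$ and $B_a(V)$ be the block matrices obtained by evaluating each polynomial entry at $U$ or $V$. On the subgraph consider

$$\sum_{a\ni i}A_a(U)X_{j(a)}B_a(V)=E_i,\qquad E_i\in\mathbb R^{n\nu_i\times n\nu_i}. \tag{4.1}$$

Pad these coefficients with zeros to order $N$, and set all other coefficients to zero. This gives a system with graph $\Gamma$ and does not affect consistency. Its entries are polynomials of degree at most $6$ in $(U,V,E)$.

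Let $f(U,V)$ be the determinant of the operator on the left of (4.1). At $(U,V)=(0,I)$ this operator is a direct sum of $n^2$ copies of the map in Lemma 4.2(2). So $f$ is a nonzero polynomial, and (4.1) is consistent wherever $f\ne0$.

**Step 2. Inconsistent members.** Let $\mathcal Z$ be the set of tuples $(G,H,x,y,E)$ with $G,H\in GL_n(\mathbb R)$, $x,y\in\mathbb R^n$ and $x_1=y_1$. It is Zariski open in a real vector space. Put

$$\pi(G,H,x,y,E)=\big(G\operatorname{diag}(x)G^{-1},\ H\operatorname{diag}(y)H^{-1},\ E\big).$$

Let $u$ be the first row of $G^{-1}$ and $w$ the first column of $H$. At the image point $(U,V,E)$ we have

$$(I\otimes u)A_a(U)=A_a(x_1)(I\otimes u),\qquad B_a(V)(I\otimes w)=(I\otimes w)B_a(x_1).$$

Multiply (4.1) by $I\otimes u$ on the left and by $I\otimes w$ on the right, take traces, and sum over $i$. By Lemma 4.2(1), consistency forces

$$\ell:=\sum_i\operatorname{tr}\big((I\otimes u)E_i(I\otimes w)\big)=0 .$$

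The function $\ell$ is a nonzero rational function on $\mathcal Z$.

**Step 3. A degree bound.** Let $g(U,V,E)$ be a nonzero real polynomial with $g\circ\pi=0$ on $\mathcal Z$. We claim that $\deg g\ge n^2$.

The matrices diagonalizable over $\mathbb R$ contain an open set. So we can fix $G,H,E$ such that

$$\tilde g(x,y)=g\big(G\operatorname{diag}(x)G^{-1},\ H\operatorname{diag}(y)H^{-1},\ E\big)$$

is a nonzero polynomial on $\mathbb R^{2n}$. Permuting the columns of $G$ and $H$ shows that $\tilde g$ vanishes on every hyperplane $x_b=y_c$. It is therefore divisible by $\prod_{b,c}(x_b-y_c)$, and the claim follows.

**Step 4. Conclusion.** Regard $W_t$ as a real matrix. This multiplies both its rank and its number of rows by $4$. On the family (4.1) it then has fewer than $n^2/6$ rows, and its entries have degree at most $6$.

Let $g_t$ be a largest minor that is not identically zero on the family, with $g_t=1$ if there is none. Then $\deg g_t<n^2$, so $g_t\circ\pi\ne0$ by Step 3. Choose a triple $(U,V,E)$ where $f\prod_tg_t\ne0$, and a point of $\mathcal Z$ where $\ell\prod_t(g_t\circ\pi)\ne0$.

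The first gives a consistent system and the second an inconsistent one. On both, each $W_t$ attains its maximal rank on the family. This proves (2).

For (1), Theorem 2.1 gives a finite rank criterion when $\Gamma$ is Dynkin. Conversely, Lemma 4.1 turns any finite rank criterion into one consisting of pencils. These are real-affine and have $O(N)$ rows. If $\Gamma$ is not Dynkin, this contradicts (2) for large $N$. ∎

## 5. Proof of Theorem 2.3

One direction rests on Eckert's theorem that extended Dynkin quivers are amenable in the sense of Elek [8]. The other uses a dimension count for general representations, of the kind found in [17, 18].

**Lemma 5.1** ([7, Main Theorem]). *Let $\Gamma$ be extended Dynkin, $\mathbb F$ a field and $\varepsilon>0$. There is an $s$ such that every finite-dimensional representation $V$ over $\mathbb F$ has a subrepresentation of total codimension at most $\varepsilon\dim V$ that is a direct sum of representations of total dimension at most $s$.*

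**Proof of (a) ⇒ (b).** For a Dynkin graph, $s=6$ works by Theorem 2.1. Let $\Gamma$ be extended Dynkin.

View $B$ as a real representation, of total dimension $4N(|\mathcal I|+|\mathcal J|)$. By Lemma 5.1 it has a real subrepresentation $B'$ of codimension at most $\varepsilon N$ that is a direct sum of indecomposables of total dimension at most $s$. Here $s$ depends only on $\Gamma$ and $\varepsilon$.

For each summand, use real bases of its spaces as the columns of quaternion matrices $F_v$. They form a morphism $F:M\to B$, where $M$ is a real representation. Either $M$ is concentrated at a vertex of $\mathcal J$, or it is a test of size at most $s$. In the first case put $G_j=0$. In the second case $\delta_M=0$, so there are quaternion matrices $G_j$ with

$$E_iF_i=\sum_{a\ni i}A_aG_{j(a)}M_a .$$

The columns of the matrices $F_j$, taken over all summands, are independent over $\mathbb R$. So there are real-linear maps $\xi_j:\mathbb H^N\to\mathbb H^N$ sending them to the corresponding columns of the $G_j$. The real-linear map $\psi_i=E_i-\sum_{a\ni i}A_a\xi_{j(a)}B_a$ vanishes on $B'_i$. Its real rank is thus at most $\varepsilon N$.

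For a real-linear map $\xi$, the average

$$\bar\xi(x)=\frac14\sum_{u\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\xi(xu)u^{-1}$$

is right $\mathbb H$-linear, and so is given by a quaternion matrix. Put $X_j=\bar\xi_j$. The coefficients are right $\mathbb H$-linear, so $\Delta_i(X)=\bar\psi_i$. This map has real rank at most $4\varepsilon N$, hence quaternion rank at most $\varepsilon N$. ∎

**Proof of (b) ⇒ (a).** Suppose that $q$ takes a negative value. We find an $\varepsilon$ for which every $s$ fails.

**Step 1. The sizes.** For a real vector $n=(n_v)$ put

$$m_j=n_j,\qquad m_i=\sum_{a\ni i}n_{j(a)}-n_i,\qquad N=\max_v\max(m_v,n_v).$$

Then

$$\sum_im_in_i=\sum_jm_jn_j-q(n). \tag{5.1}$$

By taking absolute values and perturbing, we find a positive vector $n$ with $q(n)<0$. Replacing each $n_i$ by $\frac12\sum_{a\ni i}n_{j(a)}$ does not increase $q$, and it makes $m_i=n_i>0$. So for some $c>0$ the open cone

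$$\mathcal C=\{n:\ \text{all }m_v,n_v>0,\ \ -q(n)>cN^2\}$$

is nonempty. Put $\varepsilon=c/(8|\mathcal I|)$, and fix any $s\ge1$.

A *type* is a family of nonnegative integers $d_i,p_j,p'_j$ such that $d_i\le s$, some $d_i$ is nonzero, and $p_j+p'_j=\sum_{a\ni j}d_{i(a)}$. There are finitely many types. Each gives a nonzero linear form

$$\lambda(n)=\sum_id_in_i-\sum_jp'_jn_j=\sum_jp_jm_j-\sum_id_im_i .$$

Choose a rational point of $\mathcal C$ at which none of these forms vanishes. A large integral multiple $n$ of it has $|\lambda(n)|>\sum_jp_jp'_j$ for every type, and has all $m_v,n_v$ larger than every entry of every type.

**Step 2. The matrices $A_a$ and $B_a$.** Fix a type. Consider the real representations $B$ of dimension $n$ that have a subrepresentation of dimension $(d_i,p_j)$. For given subspaces, each edge imposes $d_{i(a)}(n_{j(a)}-p_{j(a)})$ independent linear conditions on $B$. The subspaces range over a product of Grassmannians. So these $B$ form a semialgebraic set of codimension at least

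$$\sum_ad_{i(a)}(n_{j(a)}-p_{j(a)})-\sum_id_i(n_i-d_i)-\sum_jp_j(n_j-p_j)\ \ge\ -\lambda(n)-\sum_jp_jp'_j .$$

Likewise, the representations $A^\top=(A_a^\top)$ of dimension $m$ with a subrepresentation of dimension $(d_i,p'_j)$ have codimension at least $\lambda(n)-\sum_jp_jp'_j$. One of the two bounds is positive. Hence we can choose real $A$ and $B$ such that the two subrepresentations do not both exist for any type.

**Step 3. All small tests are passed.** Let $E$ be real and arbitrary. Suppose that $\delta_M\ne0$ for a real test $M$ of size at most $s$. Lemma 3.1 gives a real morphism $F:M\to B$ and a real solution $H$ of (3.2) with $\sum_i\operatorname{tr}(H_iE_iF_i)\ne0$. The matrices $Y_i=F_iH_i$ are not all zero, have rank at most $s$, and satisfy

$$\sum_{a\ni j}B_aY_{i(a)}A_a=F_j\sum_{a\ni j}M_aH_{i(a)}A_a=0 .$$

Put $d_i=r(Y_i)$ and take full rank factorizations $Y_i=F'_iH'_i$. The block row $(B_aF'_{i(a)})_{a\ni j}$ annihilates the block column $(H'_{i(a)}A_a)_{a\ni j}$. If the former has rank $p_j$, the latter has rank at most $p'_j=\sum_{a\ni j}d_{i(a)}-p_j$.

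Thus the column spaces of the $F'_i$ extend to a subrepresentation of $B$ of dimension $(d_i,p_j)$. The row spaces of the $H'_i$ extend to one of $A^\top$ of dimension $(d_i,p'_j)$. This contradicts Step 2, so $\delta_M=0$.

**Step 4. Some right side is far from consistent.** Suppose that $E$ is real and that a quaternion $X$ has $r(\Delta_i(X))\le\varepsilon N$ for all $i$. Then

$$E_i=\sum_{a\ni i}A_a(\operatorname{Re}X_{j(a)})B_a+\operatorname{Re}\Delta_i(X),\qquad r(\operatorname{Re}\Delta_i(X))\le4\varepsilon N,$$

because the real part is a submatrix of the real form. The real $m_i\times n_i$ matrices of rank at most $\rho$ form a set of dimension at most $2\rho N$. So all such $E$ lie in a semialgebraic set of dimension at most

$$\sum_jm_jn_j+8\varepsilon|\mathcal I|N^2=\sum_jm_jn_j+cN^2<\sum_im_in_i,$$

by (5.1). Choose $E$ outside this set, and pad the system with zeros to order $N$. Padding changes neither the defects nor the attainable ranks of the residuals. The resulting system violates (b). ∎

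## 6. Solvability conditions to the system (1.3)

**Definition 6.1** ([20]). Let $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$, and write $A^{\eta*}=-\eta A^*\eta$. The quaternion matrices fixed by this operation are called *$\eta$-Hermitian*.

The operation is involutive, reverses products and preserves rank. For $\alpha\in\Phi$, define $\alpha'$ by $\alpha'_i=\alpha_i$ and $\alpha'_j=\sum_{a\ni j}\alpha_{i(a)}-\alpha_j$.

**Theorem 6.1.** *(1) Let $\Gamma$ be Dynkin. Then $\alpha\mapsto\alpha'$ is an involution of $\Phi$. The system (1.3) is solvable if and only if every $E_i$ is $\eta$-Hermitian and the equality in (2.1), with $B_a=A_a^{\eta*}$, holds for one root from each orbit $\{\alpha,\alpha'\}$.*

*(2) If $\Gamma$ is not Dynkin, there is no finite list of expressions in the $A_a$ and $E_i$ whose ranks decide the solvability of (1.3) in all orders.*

*Proof.* (1) The condition $E_i=E_i^{\eta*}$ is necessary, so assume it. If $(Y_j)$ solves (1.1) with $B_a=A_a^{\eta*}$, then so does $(Y_j^{\eta*})$. As in [12], the average of the two solves (1.3). By Theorem 2.1, it remains to show that $\alpha'\in\Phi$ and $\delta_{\alpha'}=\delta_\alpha$.

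Let $M=M^\alpha$. The matrices $M'_a=K_a^\top$ form a test $M'$ of dimension $\alpha'$, with kernel matrices $M_a^\top$. By Lemma 3.1(1), a rational family $(T_i)$ extends to an endomorphism of $M'$ exactly when $(T_i^\top)$ extends to one of $M$. So $M'$ has only scalar endomorphisms over $\mathbb Q$ and is indecomposable. Hence $\alpha'\in\Phi$ and $\delta_{M'}=\delta_{\alpha'}$. Finally,

$$\mathcal A_{M'}=\mathcal B_M^{\eta*},\qquad\mathcal B_{M'}=\mathcal A_M^{\eta*},\qquad\mathcal E_{M'}=\mathcal E_M^{\eta*},$$

which gives $\delta_{M'}=\delta_M$.

(2) Given a system (1.1) of order $N$, form the system (1.3) of order $2N$ with

$$\widehat A_a=\begin{pmatrix}A_a&0\\0&B_a^{\eta*}\end{pmatrix},\qquad\widehat E_i=\begin{pmatrix}0&E_i\\E_i^{\eta*}&0\end{pmatrix}.$$

The upper right blocks of any solution solve (1.1). Conversely, a solution $X$ of (1.1) gives the solution $\widehat X_j=\begin{pmatrix}0&X_j\\X_j^{\eta*}&0\end{pmatrix}$.

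Expressions in $\widehat A_a$ and $\widehat E_i$ are expressions in the coefficients of (1.1). A finite list deciding (1.3) would therefore be a finite rank criterion for $\Gamma$, contrary to Theorem 2.2. ∎

For the path of (1.2), the involution switches the presence of each end unknown. It has no fixed points, so part (1) gives $k(k+1)$ equalities, as in [12].
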